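# The price of finding every good clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniely, Linial and Saks call a partition of an $n$-point metric space an $(\alpha,\gamma)$-clustering if every part has at least $\alpha n$ points and every point is, on average, $\gamma$ times closer to its own part than to any other. They find all such partitions by a randomized algorithm. Its running time is polynomial, but the degree grows without bound as $\alpha\to0$ or $\gamma\to1$.

We show that the degree can be $2$ and that no randomness is needed. For $\gamma=1+\epsilon\le 2$, all $(\alpha,\gamma)$-clusterings with $k$ parts can be listed deterministically in time $2^{O(k\log^2(1/\alpha)/\epsilon^2)}n^2$. For $\gamma\le1.001$ the exponent is optimal up to an absolute constant, simultaneously in $k$, $\alpha$ and $\epsilon$, because a space can have that many clusterings. Under the Exponential Time Hypothesis, the resulting dependence on $\alpha$ and $\epsilon$ is needed even to decide existence. Our examples also show that a good clustering need not be determined by a bounded number of representatives per cluster, which answers a question of the same authors.

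## 1 Introduction

Most clustering objectives are NP-hard to optimize, and yet data with a clear cluster structure is seldom hard to cluster. Daniely, Linial and Saks [DLS12] turned this observation into a theorem. They defined a good clustering of a metric space, and proved that all good clusterings can be found in polynomial time once the quality parameters are fixed.

How much this explains depends on the polynomial. In their algorithm the parameters appear in the exponent of the number of points. It is therefore natural to ask two things.

1. Must a weaker cluster structure make an algorithm scale worse with the amount of data?
2. What is the true cost of small clusters and of narrow margins?

We answer the first question in the negative. We also determine the cost in the second, up to a constant in the exponent.

### 1.1 The Framework and the Main Results

Let $(X,d)$ be a metric space with $n$ points and let $P$ be the uniform measure on it. Write $\Delta(x,A)$ for the average of $d(x,y)$ over $y\in A$. Following [DLS12], a partition $\{C_1,\dots,C_k\}$ of $X$ is an **$(\alpha,\gamma)$-clustering** if $P(C_i)\ge\alpha$ for all $i$ and

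$$\Delta(x,C_j)\ge\gamma\,\Delta(x,C_i)\qquad\text{whenever }x\in C_i,\ j\ne i.$$

Throughout, $\gamma>1$, $2\le k\le1/\alpha$, and

$$\epsilon=\min\{\gamma-1,1\},\qquad \Lambda=\frac{k\log^2(1/\alpha)}{\epsilon^2}.$$

Here $\log$ is to base $2$. Constants in $O,\Omega,\Theta$ are absolute, and arithmetic operations have unit cost.

Theorem 1.1 of [DLS12] finds all $(\alpha,\gamma)$-clusterings in polynomial time for fixed $\alpha,\gamma$. Its proof gives a randomized algorithm with running time $n^{O(\log(1/\alpha)/(\alpha^2\epsilon^4))}$. The first open question of that paper asks for a better dependence on $\alpha$ and $\gamma$.

**Theorem 1.1.** *A deterministic algorithm lists all $(\alpha,\gamma)$-clusterings of $X$ with $k$ parts in time $2^{O(\Lambda)}n^2$. Consequently all $(\alpha,\gamma)$-clusterings can be listed in time*

$$2^{O\left(\log^2(1/\alpha)/(\alpha\epsilon^2)\right)}\,n^2 .$$

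Let $\mathcal N(k,\alpha,\gamma)$ be the largest number of $(\alpha,\gamma)$-clusterings with $k$ parts in a finite metric space. Corollary 2.6 of [DLS12] gives $\log\mathcal N=O\big(\log\frac1\alpha\cdot\log\frac1{\alpha\epsilon}\,/(\alpha^2\epsilon^4)\big)$.

**Theorem 1.2.** *For all parameters, $\log\mathcal N(k,\alpha,\gamma)=O(\Lambda)$. For all $2\le k\le1/\alpha$ and $1<\gamma\le1.001$,*

$$\log\mathcal N(k,\alpha,\gamma)=\Theta\!\left(\frac{k\log^2(1/\alpha)}{(\gamma-1)^2}\right).$$

In this range the size of the output already forces the exponent of Theorem 1.1. One might hope to do better by asking for a single clustering. In terms of $\alpha$ and $\gamma$, this does not help.

**Theorem 1.3.** *Assume the Exponential Time Hypothesis (ETH). There is $c>0$ such that, for every fixed rational $1<\gamma\le1.001$, no algorithm decides in time*

$$2^{c\log^2(1/\alpha)/(\alpha\epsilon^2)}\,\mathrm{poly}(n),$$

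*given $X$, $\alpha$ and $k$, whether $X$ has an $(\alpha,\gamma)$-clustering with $k$ parts.*

The constant $1.001$ is not optimized. We make no optimality claim for larger $\gamma$.

### 1.2 An overview

Section 2 proves the upper bounds. Clusters may live on very different scales, so a single misplaced point can ruin an average. We therefore measure distances relative to an *anchor* for each cluster, taken from a list whose size does not depend on $n$ (Lemma 2.2). The quantities to be averaged then lie in $[-1,1]$, and a sufficiently good approximation of a clustering determines it exactly (Lemma 2.3).

We obtain such an approximation in rounds. Each round guesses which points of a sample are currently misplaced, and uses the guess to halve the error (Proposition 2.6). The costs of the rounds form a convergent series, so no factor $\log(1/\epsilon)$ is lost. To avoid randomness we try a linear number of samples, and keep only outcomes that resemble many others.

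Section 3 proves the lower bounds. A random symmetric sign matrix has, in expectation, many families of blocks that every point recognizes with a margin (Lemma 3.1). This gives Theorem 1.2 and a negative answer to the third open question of [DLS12] (Corollary 3.2). For Theorem 1.3 we store a graph coloring in the choice of blocks. Section 4 discusses earlier work and open questions.

## 2 Finding All the Clusterings

Put $\theta=\epsilon/100$. For an $(\alpha,\gamma)$-clustering $\mathcal C=(C_1,\dots,C_k)$, let $f_i=\Delta(\cdot,C_i)$ and let $D_{ij}$ be the average of $d$ over $C_i\times C_j$. By the triangle inequality, $f_i$ is $1$-Lipschitz and, for all $x,y\in X$,

$$d(x,y)\le f_i(x)+f_i(y),\qquad D_{ij}\le f_i(x)+f_j(x).\tag{1}$$

Averaging the definition of a clustering over $C_i$ gives $D_{ii}\le D_{ij}$. The next lemma is a variant of [DLS12, Lemma 2.2].

**Lemma 2.1.** *If $i\ne j$, $x\in C_i$ and $y\in C_j$, then*

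$$f_j(x)-f_i(x)\ge\tfrac\epsilon3\big(f_i(x)+f_j(x)\big)\qquad\text{and}\qquad d(x,y)\ge\tfrac\epsilon3D_{ij}.$$

**Proof.** The inequality $f_j(x)\ge(1+\epsilon)f_i(x)$ gives the first claim with $\epsilon/(2+\epsilon)$ in place of $\epsilon/3$. By (1), the $2$-Lipschitz function $f_j-f_i$ is then at least $\epsilon D_{ij}/3$ at $x$ and at most $-\epsilon D_{ij}/3$ at $y$. $\square$

An **anchor** is a triple $(o,b,p)$ with $o\in X$, $b\ge0$ and $\alpha\le p\le1$. It **fits** the part $C_i$ of $\mathcal C$ if

- $d(x,o)\le6f_i(x)$ for every $x\in X$;
- $|b-f_i(o)|\le\theta\min_{j\ne i}D_{ij}$;
- $P(C_i)\le p\le(1+\theta)P(C_i)$.

**Lemma 2.2.** *In time $(\alpha\epsilon)^{-O(1)}n^2$ one can compute $(\alpha\epsilon)^{-O(1)}$ anchors such that every part of every $(\alpha,\gamma)$-clustering with at least two parts is fitted by one of them.*

**Proof.** Let $r(x)$ be the least radius for which the closed ball around $x$ has measure at least $\alpha/2$. Linear-time selection gives all these radii in time $O(n^2)$. Scan the balls by increasing radius, and keep each ball that is disjoint from those kept before. At most $2/\alpha$ centers are kept, and every $x$ is within $2r(x)$ of one of them.

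Fix a part $C_i$ and let $c\in X$ minimize $f_i$. Markov's inequality gives $r(c)\le2f_i(c)$, so some kept center $o$ has $d(c,o)\le4f_i(c)$. By (1), every $x$ satisfies

$$d(x,o)\le f_i(x)+5f_i(c)\le6f_i(x).$$

We turn to $b$. Choose $j\ne i$ minimizing $D_{ij}$, and call the minimum $D$. Averaging the last inequality over $C_i$ and over $C_j$ gives $f_i(o),f_j(o)\le6D$. By Lemma 2.1, one of $C_i,C_j$ lies entirely at distance at least $\epsilon D/6$ from $o$. At least half of that part lies within $12D$ of $o$. Hence, if we sort the distances from $o$ and retain every $\lceil\alpha n/2\rceil$-th one, some retained value $R$ lies in $[\epsilon D/6,12D]$.

For each kept center and each of its at most $2/\alpha$ retained values $R$, let $b$ range over the multiples of $\theta R/12$ in $[0,36R/\epsilon]$. For the value of $R$ just found, this grid has spacing at most $\theta D$ and its range contains $f_i(o)$. Finally, let $p$ range over the multiples of $\theta\alpha$ in $[\alpha,1]$. One of them works, since $\alpha\le P(C_i)\le1-\alpha$. $\square$

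A **frame** is a sequence of $k$ anchors $(o_i,b_i,p_i)$. It fits $\mathcal C$ if the $i$-th anchor fits $C_i$ for every $i$. Given a frame, define

$$\phi_i(x,z)=\frac{d(x,z)-d(o_i,z)}{d(x,o_i)}\in[-1,1],\qquad G_i(x,A)=\frac1n\sum_{z\in A}\phi_i(x,z),$$

with $\phi_i(o_i,\cdot)=0$. Then

$$f_i(x)=f_i(o_i)+d(x,o_i)\,\frac{G_i(x,C_i)}{P(C_i)}.\tag{2}$$

To **assign $x$ using numbers $g_1,\dots,g_k$** means to choose the first index $i$ that minimizes the score $b_i+d(x,o_i)g_i/p_i$.

**Lemma 2.3.** *Suppose that the frame fits $\mathcal C$ and that $|g_i-G_i(x,C_i)|\le2\theta p_i$ for all $i$. Then $x$ is assigned to its own part of $\mathcal C$.*

**Proof.** Since $|G_i(x,C_i)|\le P(C_i)$,

$$\left|\frac{g_i}{p_i}-\frac{G_i(x,C_i)}{P(C_i)}\right|\le2\theta+1-\frac{P(C_i)}{p_i}\le3\theta.$$

By (2), the $i$-th score is within $18\theta f_i(x)+\theta\min_{j\ne i}D_{ij}$ of $f_i(x)$. Now let $x\in C_i$ and $j\ne i$. By (1), the errors of the $i$-th and $j$-th scores sum to at most $20\theta(f_i(x)+f_j(x))$. As $f_j(x)>0$, this is strictly less than the margin in Lemma 2.1. $\square$

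### Algorithmic Aspects

We need two derandomization tools, both proved in the appendix. The first supplies a linear number of samples.

**Lemma 2.4.** *Given an even $q\ge4$ and an integer $M\ge1$, one can construct in time $(2^qM)^{O(q)}n^2$ a multiset $\mathcal Z$ of sequences in $X^M$, with $n\le|\mathcal Z|\le(2^qM)^{O(q)}n$, that has the following property. Let $0<\tau\le\beta$, let $h:X\to[0,1]$ satisfy $E_Ph\le\beta$, and let $m$ be an integer with $64q\beta/\tau^2\le m\le M$. Then*

$$\Pr_{z\in\mathcal Z}\left(\Big|\frac1m\sum_{l\le m}h(z_l)-E_Ph\Big|>\tau\right)\le9\cdot2^{-q}.$$

The second locates all heavy Hamming balls in a list, without computing all pairwise distances.

**Lemma 2.5.** *Given a list of $N$ binary vectors of a common length, an integer $K\ge1$ and $0<R\le w$, where $w$ is the larger of $N$ and the length, one can deterministically select at most $2K$ of the vectors in time $(2Kw^2/(RN))^{O(1)}w^2$ so that the following holds. Every vector within Hamming distance $R$ of at least $N/K$ list entries is within $9R$ of a selected vector.*

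Fix a frame. A sequence $\mathcal A=(A_1,\dots,A_k)$ of subsets of $X$ is **$\rho$-close** to $\mathcal C$ if $P(A_i\oplus C_i)\le\rho p_i$ for all $i$, where $\oplus$ is symmetric difference.

**Proposition 2.6.** *Given a frame, a sequence $\mathcal A$ and $\theta<\rho\le1$, one can deterministically compute in time $2^{O(\Lambda)}n^2$ a list of*

$$2^{O\left(k\rho^2\log^2(1/(\alpha\rho))/\theta^2\right)}\tag{3}$$

*sequences with the following property. If the frame fits an $(\alpha,\gamma)$-clustering $\mathcal C$ and $\mathcal A$ is $\rho$-close to $\mathcal C$, then some sequence in the list is $\rho/2$-close to $\mathcal C$.*

**Proof.** Let $q$ be the least even integer with $2^q\ge2^{12}/(\alpha^2\rho)$. Put

$$\beta_i=\rho p_i,\qquad\tau_i=\theta p_i,\qquad m_i=\lceil64q\beta_i/\tau_i^2\rceil,\qquad M=\max_im_i,$$

and take $\mathcal Z$ from Lemma 2.4.

A *guess* is a sequence of sets $J_i\subseteq[m_i]$ with $|J_i|\le2\beta_im_i$. For $0<\beta\le1$,

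$$\sum_{j\le2\beta m}\binom mj\le\beta^{-2\beta m}(1+\beta)^m\le(e/\beta)^{2\beta m}.$$

Here $\beta_i\ge\alpha\rho$, $\ 2\beta_im_i\le130q\rho^2/\theta^2$ and $q=O(\log\frac1{\alpha\rho})$. So the number $K_0$ of guesses is bounded by (3).

For each $z\in\mathcal Z$ and each guess, form a partition by assigning every $x$ using

$$g_i(x)=G_i(x,A_i)+\frac1{m_i}\sum_{l\in J_i}\chi_i(z_l)\phi_i(x,z_l),$$

where $\chi_i$ is $-1$ on $A_i$ and $1$ elsewhere. Encode this partition by the indicators of its parts, as a vector in $\{0,1\}^{kn}$. Apply Lemma 2.5 to these $N=K_0|\mathcal Z|$ vectors with $K=2K_0$ and $R=\alpha\rho n/18$. Output the at most $4K_0$ selected partitions.

We first bound the time. We have $(2^qM)^{O(q)}=2^{O(\log^2(1/(\alpha\theta)))}=2^{O(\Lambda)}$ and $K_0=2^{O(\Lambda)}$. Thus $n\le N\le2^{O(\Lambda)}n$. The values $G_i(x,A_i)$ are computed once, in time $O(kn^2)$, after which each partition costs $O(kMn)$. In Lemma 2.5 we have $w\le kN$ and $Kw^2/(RN)=2^{O(\Lambda)}$. The total is $2^{O(\Lambda)}n^2$.

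Now let $\mathcal C$ be as in the statement, and put $E_i=A_i\oplus C_i$. Draw $z$ uniformly from $\mathcal Z$ and consider the sets

$$J_i=\{l\le m_i:z_l\in E_i\}.$$

By Lemma 2.4 applied to $1_{E_i}$, they form a guess except with probability $9k2^{-q}\le1/4$.

For fixed $x$ and $i$, the function $1_{E_i}\chi_i\phi_i(x,\cdot)$ has mean $G_i(x,C_i)-G_i(x,A_i)$. Its positive and negative parts take values in $[0,1]$ and have means at most $\beta_i$. Applying Lemma 2.4 to both gives

$$\Pr\big(|g_i(x)-G_i(x,C_i)|>2\theta p_i\big)\le18\cdot2^{-q}.$$

By Lemma 2.3, the expected number of wrongly assigned points is at most $18k2^{-q}n$. With probability at least $3/4$ there are at most $72k2^{-q}n$ of them. In that case the encoded partition is within $144k2^{-q}n\le R$ of the encoding of $\mathcal C$.

So at least $|\mathcal Z|/2=N/K$ list entries are within $R$ of $\mathcal C$. Some selected entry is therefore within $9R=\alpha\rho n/2$ of $\mathcal C$. It is $\rho/2$-close, because $p_i\ge\alpha$. $\square$

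**Proof of Theorem 1.1 and of the upper bound in Theorem 1.2.** Go over the $(\alpha\epsilon)^{-O(k)}=2^{O(\Lambda)}$ frames formed from the anchors of Lemma 2.2. For each frame, start with the list whose only member is $(\emptyset,\dots,\emptyset)$. For $\rho=1,\frac12,\frac14,\dots$, as long as $\rho>\theta$, replace every member by its list from Proposition 2.6. At all times the logarithm of the list size is

$$O\Big(\frac k{\theta^2}\sum_{t\ge0}4^{-t}\big(t+\log\tfrac1\alpha\big)^2\Big)=O(\Lambda).$$

For each $\mathcal A$ in the final list, assign every $x$ using $g_i=G_i(x,A_i)$. Test in time $O(n^2)$ whether the result is an $(\alpha,\gamma)$-clustering with $k$ parts. Output those that pass, without repetitions. This takes time $2^{O(\Lambda)}n^2$ and produces $2^{O(\Lambda)}$ partitions.

Every $(\alpha,\gamma)$-clustering $\mathcal C$ with $k$ parts is fitted by some frame. For that frame the initial sequence is $1$-close to $\mathcal C$, so some final sequence $\mathcal A$ is $\theta$-close. Then $|G_i(x,A_i)-G_i(x,C_i)|\le\theta p_i$ for *every* $x$ and $i$. By Lemma 2.3 the last step recovers $\mathcal C$ exactly. Summing over $k\le1/\alpha$ gives the second statement of Theorem 1.1. $\square$

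**Note 2.7.** The factor $n^2$ is necessary. For even $n\ge4$, take two sets of $n/2$ points, with distance $1$ inside each set and $\gamma(1-2/n)$ between them. They form a $(\frac12,\gamma)$-clustering. Slightly decreasing any one cross distance preserves the metric and destroys this clustering. A correct deterministic algorithm must therefore read all $n^2/4$ cross distances.

## 3 Spaces with Many Clusterings

In this section $\gamma=1+\epsilon$ with $\epsilon\le10^{-3}$. For a matrix $W$ write $W(x,B)=\sum_{y\in B}W(x,y)$ and $\overline W(x,B)=W(x,B)/|B|$.

**Lemma 3.1.** *There is an absolute integer constant $Q_0\ge 3$ with the following property. Let $Q\ge Q_0$, $s\ge100\ln Q$ and $1\le r\le Q$ be integers, and put $\sigma=\sqrt{s\ln Q}$. There is a symmetric matrix $W$ on a set $V$ of size $Qs$, with zero diagonal and all other entries $\pm1$, for which at least $Q^{rs/6}$ sequences $(B_1,\dots,B_r)$ of disjoint $s$-subsets of $V$ satisfy, for every $i$,*

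$$W(x,B_i)\ge1.6\sigma\quad(x\in B_i),\qquad W(x,B_i)\le1.5\sigma\quad(x\notin B_i).\tag{4}$$

**Proof.** Give each pair an independent uniform sign, and fix $(B_1,\dots,B_r)$. We use Harris's inequality [Har60]: under a product measure, events that are all increasing, or all decreasing, occur together with at least the product of their probabilities.

By Hoeffding's bound, each upper bound in (4) fails with probability at most $e^{-(1.5\sigma)^2/2s}\le1/Q$. So all of them hold with probability at least $(1-1/Q)^{rQs}\ge4^{-rs}$. They involve no pair that lies inside a block.

Next consider the $m=\binom s2$ signs inside one block, and let $Z$ be their sum. Put $\lambda=1.75\sigma/s\le0.175$. Let $\Pr'$ be the product measure under which a sign equals $\pm1$ with probability $e^{\pm\lambda}/(2\cosh\lambda)$. Since $s\ge100$ and $\tanh\lambda\ge\lambda-\lambda^3/3$, each row sum in the block has $\Pr'$-mean $(s-1)\tanh\lambda\ge1.7\sigma$. It falls below $1.6\sigma$ with probability at most $Q^{-1/200}\le1/2$. Hence all $s$ lower bounds hold with $\Pr'$-probability at least $2^{-s}$.

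The $\Pr'$-mean of $Z$ is at most $0.875s\sigma$, so for large $Q_0$ Hoeffding's bound gives

$$\Pr{}'(Z>0.9s\sigma)\le Q^{-s/1600}\le2^{-s-1}.$$

From $\ln\cosh\lambda\ge\lambda^2/2-\lambda^4/12$ we get $m\ln\cosh\lambda\ge0.75\sigma^2$. Thus, whenever $Z\le0.9s\sigma$, the ratio of the uniform measure to $\Pr'$ is

$$(\cosh\lambda)^me^{-\lambda Z}\ge e^{(0.75-1.575)\sigma^2}=Q^{-0.825s}.$$

Under the uniform measure, the lower bounds for one block therefore hold with probability at least $4^{-s}Q^{-0.825s}$.

The number of sequences is $(Qs)!/\big((Qs-rs)!\,s!^r\big)\ge(Q/e)^{rs}$. By independence, the expected number that satisfy (4) is at least $(Q^{0.175}/(16e))^{rs}$. For large $Q_0$ this is at least $Q^{rs/6}$. $\square$

Matrices become metrics as follows. Let $F$ be symmetric with entries in $[-1,1]$, and put $d(x,y)=3-F(x,y)$ for $x\ne y$. These distances lie in $[2,4]$, so $d$ is a metric. Say that a partition has **gap** $\eta$ if

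$$\overline F(x,C_i)-\overline F(x,C_j)\ge\eta\qquad(x\in C_i,\ j\ne i).$$

Here $\Delta(x,C_i)\le3-\overline F(x,C_i)\le4$ and $\Delta(x,C_j)=3-\overline F(x,C_j)$. So gap $4\epsilon$ implies $\Delta(x,C_j)\ge\gamma\Delta(x,C_i)$.

Call an integer $s$ **suited to** $Q\ge Q_0$ if $95\epsilon\le\sqrt{(\ln Q)/s}\le100\epsilon$. Such an $s$ exists, is at least $100\ln Q$, and is $\Theta(\log Q/\epsilon^2)$.

**Proof of the lower bound in Theorem 1.2.** Put $\alpha_0=(10Q_0)^{-2}$.

*Case 1: $\alpha\le\alpha_0$ and $k\ge\alpha^{-1/2}$.* Apply Lemma 3.1 with $Q=r=k$ and $s$ suited to $Q$, and take $F=W$. Each sequence satisfying (4) is a partition into equal parts with gap $0.1\sigma/s\ge4\epsilon$. There are at least $k^{ks/6}/k!=2^{\Omega(\Lambda)}$ distinct such partitions.

In the other two cases we first build a space with many clusterings into two parts. We then take $\lfloor k/2\rfloor$ copies of it. If $k$ is odd we add an equilateral component of side $2$, with as many points as the smaller of the two parts, to serve as the last cluster. Points of different components are at distance $8$. Clustering the copies independently raises the count to the power $\lfloor k/2\rfloor$.

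Both constructions start from Lemma 3.1 with $r=1$. Add a set $H$ of $9Qs$ points, and let $V^+=V\cup H$. For $0\le t\le2Qs$, extend $W$ to a symmetric matrix $F_t$ on $V^+$ that equals $1$ on $H\times H$ and has

$$F_t(x,h)=\frac{t-W(x,V)}{9Qs}\in\left[-\tfrac13,\tfrac13\right]\qquad(x\in V,\ h\in H).$$

Every row of $F_t$ indexed by $V$ sums to $t$. Below, $B$ is any of the at least $Q^{s/6}$ sets that satisfy (4).

*Case 2: $\alpha\le\alpha_0$ and $k<\alpha^{-1/2}$.* Take $Q=\lfloor\alpha^{-1/2}/5\rfloor$, $s$ suited to $Q$, and $F=F_t$ with $t=15.5Q\sigma$. Consider the partition $\{B,V^+\setminus B\}$.

For $x\in V$, the average $\overline F(x,V^+)=1.55\sigma/s$ lies between $\overline F(x,B)$ and $\overline F(x,V^+\setminus B)$. By (4), the gap at $x$ is at least $0.05\sigma/s\ge4\epsilon$. For $h\in H$ the gap is at least $0.9-\frac1{30}-\frac13>4\epsilon$. After taking copies, every part has measure at least $1/(5kQ)\ge\alpha$. The number of clusterings is at least $Q^{\lfloor k/2\rfloor s/6}=2^{\Omega(\Lambda)}$.

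*Case 3: $\alpha>\alpha_0$.* Now $\Lambda=O(1/\epsilon^2)$. Take $Q=Q_0$ and $s=\lfloor(\ln Q)/(200Q\epsilon)^2\rfloor$. If $s<100\ln Q$, then $\Lambda=O(1)$. It then suffices to take $2k$ equidistant points, which have at least three partitions into pairs.

Otherwise put $t=3.1\sigma$. Let $\chi$ be $1$ on $B$ and $-1$ on $V^+\setminus B$. Every $x\in V^+$ satisfies

$$\chi(x)\sum_{y\in V^+}F_t(x,y)\chi(y)\ge0.1\sigma.$$

Indeed, for $x\in V$ the sum equals $2W(x,B)-3.1\sigma$, and for $x\in H$ the left side is at least $9Qs-Qs/3$.

On $V^+\times\{\pm1\}$ define $F((x,a),(y,b))=ab\,F_t(x,y)$. The set $\{(x,\chi(x)):x\in V^+\}$ and its complement have equal sizes, and form a partition with gap $0.2\sigma/(10Qs)\ge4\epsilon$. Since $\chi=-1$ on $H$, different sets $B$ give different partitions. After taking copies, every part has measure $1/k\ge\alpha$, and there are at least $Q^{s/6}=2^{\Omega(\Lambda)}$ clusterings. $\square$

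Given nonempty multisets $A_1,\dots,A_k$ of points, their *Voronoi diagram* sends each point to the multiset at least average distance, with ties broken by index. It is observed in [DLS12] that every $(\alpha,\gamma)$-clustering is such a diagram with $O_\gamma(\log n)$ representatives per part. The third open question there asks whether $O_\gamma(1)$ representatives suffice. They do not, even for two parts.

**Corollary 3.2.** *For every $1<\gamma\le1.001$ there are arbitrarily large $n$-point spaces with a two-part $(\alpha,\gamma)$-clustering, $\alpha=\Theta(\log n/(\epsilon^2n))$, such that every representation of it as a Voronoi diagram uses $\Omega(\log n/\epsilon^2)$ representatives.*

**Proof.** Use the space $V^+$ of Case 2 with $Q$ large, so that $n=10Qs<Q^2$. It has at least $Q^{s/6}$ clusterings whose smaller part has $s$ points. There are at most $(n+1)^{2m}\le Q^{4m}$ pairs of multisets of size at most $m$. Hence some clustering needs $m\ge s/24$. $\square$

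### Algorithmic Aspects

In Case 1, the choice of a typical block carries $\Theta(\log^2Q/\epsilon^2)$ bits. To prove Theorem 1.3 we show that a constant fraction of all these bits can be set independently. We then add points of negligible measure, each of which forbids one combination of two blocks. This encodes the $3$-colorings of a graph with $\Omega(k\log^2k/\epsilon^2)$ vertices in clusterings with $k$ nearly equal parts. The full reduction is in the appendix.

## 4 Conclusion

### 4.1 Relation to other work

**Average-distance clustering.** The closest work is [DLS12], from which we take the model and the approach of guessing labels on a sample. Earlier, Balcan, Blum and Vempala [BBV08] used sampling under an additive margin condition. They studied the size of a list that contains an approximation of the target clustering.

Ahmadi et al. [AAK+22] leave a point out of its own average. For $\gamma\ge2+\sqrt3$ they find one clustering in time $O(n^2\log n+n\alpha^{-k})$. In that range their dependence on $\alpha$ is better than ours, while Theorem 1.1 covers every $\gamma>1$. The algorithms of [ACL+23] concern clusterings that always exist, which in our notation have $\gamma<1$. The recent scheme of [KLR+26] for min-sum clustering is fixed-parameter tractable. It approximates an objective, whereas our task is exact enumeration.

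**Communities.** Arora et al. [AGSS12] and Balcan et al. [BBB+13] find overlapping communities by sampling. The latter paper purifies a rough approximation into an exact answer, and bounds the number of communities through the algorithm. Section 2 follows that outline. The same paper uses a first-moment argument to find $n^{\Omega(\log n)}$ communities in a random graph. Lemma 3.1 extends this idea to small margins and to families of blocks that may cover the whole space. Rubinstein [Rub17] proved quasi-polynomial ETH-hardness for detecting one community.

**Borrowed techniques.** Sampling differences of distances, which the triangle inequality keeps bounded, goes back at least to Indyk [Ind99]. The centers in Lemma 2.2 come from the usual Vitali covering argument, and the summation over rounds is a form of chaining. Lemma 2.4 composes two standard samplers; see [Gol11]. Lemma 2.5 rests on the algorithm of Fox, Lovász and Zhao [FLZ19]. Packing the colors of many vertices into one large variable is a device used by Lokshtanov, Marx and Saurabh [LMS11].

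### 4.2 Future Work and Open Questions

1. How large can a fixed $\gamma$ be while $\log\mathcal N$ still has order $k\log^2(1/\alpha)$?
2. Theorem 1.3 uses $k$ close to $1/\alpha$. Does deciding existence require a factor $2^{\Omega(\Lambda)}$ already for $k=2$?
3. Can the running time be made additive, of the form $\mathrm{poly}(1/(\alpha\epsilon))\,n^2+2^{O(\Lambda)}n$?

## A Proofs omitted from the text

**Proof (of Lemma 2.4).** We use two known facts.

- For every $t$, the Margulis–Gabber–Galil graph is an explicit $8$-regular multigraph on $\mathbb Z_t^2$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [GG81].
- If $q\ge4$ is even and $S$ is a sum of $q$-wise independent $[0,1]$-valued variables with $ES=\mu$, then $\Pr(|S-\mu|>v)\le8\big((q\mu+q^2)/v^2\big)^{q/2}$ for every $v>0$ [BR94].

Take $t=\lceil\sqrt{4Mn}\rceil$, and a map $\pi:\mathbb Z_t^2\to X$ whose fibers differ in size by at most one. Let $a$ be least with $(5\sqrt2/8)^a\le2^{-q}/(4M)$. Then $M\le8^a\le(2^qM)^{O(1)}$.

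Index the walks of length $a$ from each vertex by the field with $8^a$ elements, and fix distinct field elements $e_1,\dots,e_M$. For each vertex $u$ and each polynomial $\psi$ of degree less than $q$, put a sequence $z$ in $\mathcal Z$. Its entry $z_l$ is the $\pi$-image of the endpoint of walk $\psi(e_l)$ from $u$. Thus $|\mathcal Z|=t^28^{aq}$, and the size and time bounds follow.

The hypotheses imply $\tau M\ge\tau m\ge64q$. The mean of $h\circ\pi$ differs from $E_Ph$ by at most $n/t^2\le\tau/4$. Let $\bar h(u)$ be the average of $h\circ\pi$ over the endpoints of the walks from $u$. For uniform $u$, it has the same mean as $h\circ\pi$ and variance at most $(2^{-q}/(4M))^2$. By Chebyshev's inequality, $|\bar h(u)-E_Ph|\le\tau/2$ except with probability $2^{-2q}$.

Fix such a $u$, and choose $\psi$ uniformly. The variables $h(z_l)$ are $q$-wise independent with mean $\bar h(u)\le2\beta$. With $v=\tau m/2$,

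$$\frac{q\mu+q^2}{v^2}\le\frac{8q\beta}{\tau^2m}+\frac{4q^2}{(\tau m)^2}\le\frac14.$$

So their average is within $\tau/2$ of $\bar h(u)$ except with probability $8\cdot2^{-q}$. $\square$

**Proof (of Lemma 2.5).** We use [FLZ19, Theorem 2.1]. Given $Y\in[-1,1]^{w\times w}$ and $\xi>0$, a deterministic algorithm finds in time $\xi^{-O(1)}w^2$ a sum $Y'$ of $O(\xi^{-16})$ matrices of the form $c\,1_S1_T^{\mathsf T}$, with spectral norm $\|Y-Y'\|\le\xi w$.

Let the input vectors $y_1,\dots,y_N$ be the rows of $Y$, padded with zeros, and take $\xi=RN/(8Kw^2)$. For each $a$ we can compute $Y'y_a$ in time $\xi^{-O(1)}w$, and

$$\|(Y-Y')y_a\|_1\le\sqrt w\cdot\xi w\cdot\sqrt w=\xi w^2.$$

The Hamming distance between $y_a$ and $y_b$ is $\|y_a\|_1+\|y_b\|_1-2(Yy_a)_b$. Estimate it by replacing $Y$ with $Y'$. For every $a$, the absolute errors sum over $b$ to at most $RN/(4K)$. So at most $N/(4K)$ of them exceed $R$.

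Call $y_a$ *popular* if at least $3N/(4K)$ of its estimated distances are at most $3R$. A popular vector has at least $N/(2K)$ list entries within true distance $4R$. Greedily select a maximal set of popular vectors whose true pairwise distances exceed $8R$. Their balls of radius $4R$ are disjoint, so at most $2K$ are selected. The selection takes time $O(Kw^2)$.

Suppose that $y^*$ has at least $N/K$ entries within distance $R$. These entries are within $2R$ of one another, so each is popular. By maximality, each is within $8R$ of a selected vector. $\square$

**Proof (of Theorem 1.3).** Under ETH there is $c_0>0$ such that $3$-colorability of $\nu$-vertex graphs cannot be decided in time $O(2^{c_0\nu})$ [IPZ01]. Fix $\gamma=1+\epsilon$, and let $G$ be a graph on $\nu$ vertices. We assume that $\nu$ is large in terms of $\gamma$. The $o(\cdot)$ terms below may depend on $\gamma$.

Put $Q=\lceil\nu^{1/3}\rceil$ and choose $s$ suited to $Q$. Then $s\ge1/\epsilon\ge1000$. By Lemma 3.1 with $r=Q$, there are a sign matrix $W$ on $V$ and a family $\mathcal S$ of at least $Q^{Qs/6}$ ordered partitions of $V$ into $s$-sets such that

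$$W(x,B_i)\ge\max\{0,W(x,B_j)\}+9.5\epsilon s\qquad(x\in B_i,\ j\ne i).\tag{5}$$

Exhaustive search finds them in time $2^{O((Qs)^2)}=2^{o(\nu)}$. Let $\ell$ be the largest integer with $3^\ell\le Q^{s/30}$, and let $\Sigma=\{1,2,3\}^\ell$.

**Claim 1.** *In time $2^{o(\nu)}$ one can find $I\subseteq[Q]$ with $|I|\ge Q/25$, and a map $h$ from the $s$-subsets of $V$ to $\Sigma$, such that $(h(B_i))_{i\in I}$ takes every value in $\Sigma^I$ as $(B_1,\dots,B_Q)$ ranges over $\mathcal S$.*

*Proof.* Arrange $\mathcal S$ as the leaves of its prefix tree. For $i=Q,Q-1,\dots,1$, split the nodes at depth $i-1$ into those with at least $Q^{s/15}$ children and the rest. Keep a class that carries at least half the current leaves. Delete the other class with its subtrees, and delete any node left without a leaf below it. Put $i$ in $I$ if the first class was kept. Later steps do not change the children of a surviving node at this depth.

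At least $2^{-Q}Q^{Qs/6}$ leaves survive. Every node has at most $\binom{Qs}s\le Q^{2s}$ children, so

$$2^{-Q}Q^{Qs/6}\le Q^{2s|I|}\,Q^{Qs/15}.$$

This gives $|I|\ge Q/20-Q/(2s)\ge Q/25$.

Choose $h$ uniformly at random. Count the pairs consisting of a node at a depth $i-1$ with $i\in I$, and a value in $\Sigma$ that $h$ misses on the blocks labeling its children. Their expected number is at most

$$Q\cdot Q^{Qs}\cdot3^\ell\exp(-Q^{s/30})<1.$$

The method of conditional expectations finds an $h$ with no such pair, in time $Q^{O(Qs)}=2^{o(\nu)}$. Any prescribed values can then be met by walking down the tree. $\square$

Take $g=\lceil\nu/(\ell|I|)\rceil$ disjoint copies of $V$, with union $U$. Extend $W$ to $U$ by zero between copies. Use $h$ within each copy, and extend it by a constant to all other $s$-subsets of $U$.

Each copy has $Q$ *slots*, so there are $k=gQ$ slots in all. The slots indexed by $I$ are *active*. After adding isolated vertices, split the vertices of $G$ into ordered groups of size $\ell$, one for each active slot. A set $B$ placed in an active slot colors its group by $h(B)$.

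A *conflict* is a tuple $y=(i,B,j,B')$, where $i\ne j$ are active slots and $B,B'$ are disjoint $s$-subsets of $U$, such that the resulting coloring of the union of groups $i$ and $j$ has a monochromatic edge. Let $\mathcal Y$ be the set of conflicts. An ordered partition $(B_1,\dots,B_k)$ of $U$ into $s$-sets *realizes* $y$ if $B_i=B$ and $B_j=B'$. A partition that realizes no conflict gives a proper $3$-coloring of $G$.

We define a weighted space of *sites*. These are the elements of $U$, of weight $1$; a *tag* $t_i$ of weight $2s$ for each slot; and the conflicts, of weight $0$. Distinct $u,v\in U$ are at distance $3-W(u,v)$. A conflict $y=(i,B,j,B')$ is at distance $4$ from the elements of $B$ and at distance $2$ from those of $B'$, and

$$d(y,t_i)=2,\qquad d(y,t_j)=4\gamma-1-\frac1{4s},\qquad d(y,t_l)=4\quad(l\ne i,j).$$

All other distances between distinct sites are $3$. Every such distance lies in $[2,4]$.

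Put $T=100s(|\mathcal Y|+1)$. The metric space $X$ has one point for each conflict. For each site of weight $w>0$ it has $wT$ *twins* at mutual distance $1/T$. Distances between points of different sites are inherited. Thus $n=3ksT+|\mathcal Y|$, and we set $\alpha=3sT/n$.

**Claim 2.** *$X$ has an $(\alpha,\gamma)$-clustering with $k$ parts if and only if $G$ is $3$-colorable.*

*Proof.* Let $(B_1,\dots,B_k)$ be any ordered partition of $U$ into $s$-sets. Write $\delta_l(x)$ for the weighted average distance from the site of $x$ to $B_l\cup\{t_l\}$. If $C_l$ consists of all points of these sites together with any set of conflicts, then

$$|\Delta(x,C_l)-\delta_l(x)|\le\frac{1+4|\mathcal Y|}T\le\frac1{25s}.$$

Since $(1+\gamma)/(25s)<1/(6s)$, the inequalities below, which have slack $1/(6s)$, remain strict when $\delta$ is replaced by $\Delta$ and the slack is dropped.

Consider a conflict $y=(i,B,j,B')$, and put $e_l=(|B_l\cap B|-|B_l\cap B'|)/s$. Then

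$$3\delta_i(y)=7+e_i,\qquad3\delta_j(y)=8\gamma+1+e_j-\frac1{2s},\qquad3\delta_l(y)\ge10\quad(l\ne i,j).$$

In particular,

$$3\big(\delta_j(y)-\gamma\delta_i(y)\big)=(1+e_j)+\gamma(1-e_i)-\frac1{2s}.$$

If $y$ is not realized, then $e_i\le1-1/s$ or $e_j\ge-1+1/s$. Hence

$$\delta_l(y)\ge\gamma\delta_i(y)+\frac1{6s}\qquad\text{for all }l\ne i.\tag{6}$$

If $y$ is realized, then $e_i=1$ and $e_j=-1$. Using $s\ge1/\epsilon$, we get

$$\delta_l(y)\ge\delta_i(y)+\frac1{6s}\quad\text{for all }l\ne i,\qquad\delta_j(y)=\gamma\delta_i(y)-\frac1{6s}.\tag{7}$$

Suppose that $G$ has a proper $3$-coloring. By Claim 1 we can choose a member of $\mathcal S$ in each copy so as to produce this coloring. Form $C_1,\dots,C_k$ as above, placing each conflict $(i,B,j,B')$ in $C_i$. Each part has at least $\alpha n$ points. No conflict is realized, so (6) applies to all conflicts. For $u\in B_i$ and $l\ne i$, (5) gives $\delta_i(u)\le3$ and

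$$\delta_l(u)-\gamma\delta_i(u)\ge\frac{9.5\epsilon}3-3\epsilon=\frac\epsilon6\ge\frac1{6s}.$$

Finally, $\delta_i(t_i)=1$ and $\delta_l(t_i)=3$. So we have an $(\alpha,\gamma)$-clustering.

Conversely, take any $(\alpha,\gamma)$-clustering with $k$ parts. A part has at least $3sT$ points and a site has at most $2sT$, so $D_{ij}\ge2/3$ for all $i\ne j$. By Lemma 2.1, points in different parts are at distance at least $2\epsilon/9>1/T$. Twins are therefore never separated.

Since $|\mathcal Y|<T$, the sites of each part have total weight at least $3s$. The overall weight is $3ks$, so each part has weight exactly $3s$. No part can hold two tags. Hence each part holds exactly one tag and exactly $s$ sites of $U$, and the clustering has the form considered above.

If some conflict $y=(i,B,j,B')$ were realized, the first half of (7) would force $y\in C_i$. The second half would then contradict the definition of a clustering. So no conflict is realized, and $G$ is $3$-colorable. $\square$

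It remains to compare the parameters. We have $|\mathcal Y|\le k^2(ks)^{2s}=2^{o(\nu)}$, so $X$ has $2^{o(\nu)}$ points and is constructed in time $2^{o(\nu)}$. Also $\ell=\Theta(\log^2\nu/\epsilon^2)$. For large $\nu$ this gives

$$\frac1\alpha\le2k\le\frac{50\nu}\ell+2Q=O\!\left(\frac{\epsilon^2\nu}{\log^2\nu}\right).$$

Therefore $\log^2(1/\alpha)/(\alpha\epsilon^2)\le C\nu$ for an absolute constant $C$. An algorithm as in the theorem with $c=c_0/(2C)$ would decide $3$-colorability in time $2^{c_0\nu/2+o(\nu)}$, contradicting ETH. $\square$
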